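\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{condition}{Condition}
\def\R{\mathcal{R}}
\def\V{\mathcal{V}}
\def\N{\mathcal{N}}
\def\C{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Logarithmic Regret And Optimal Violation For FTRL With Time-Varying Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show that adversarial time-varying constraints can be added to Follow-The-Regularised-Leader (FTRL), with arbitrary convex regularisers, at an arbitrarily small additive cost in its regret bound. The method is a penalty built from inscribed ellipsoids. It is deterministic, each step is a convex program of polynomial size, and no Slater point is needed. For strongly convex and for exp-concave losses it keeps the classical logarithmic regret and incurs $O(\sqrt n\log t)$ total violation over $t$ rounds in $\mathbb{R}^n$. A matching lower bound determines the whole trade-off for both classes. Whenever $n\ge16\log\log(2+t)$, the least violation compatible with a regret budget $\rho$, from the classical rate upwards, is $\Theta\big(\sqrt{\min\{n,t\}}\,\log(2+\frac{t}{n+\rho})\big)$.
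\end{abstract}
\keywords{FTRL \and online convex optimisation \and constrained optimisation \and logarithmic regret}

\section{Introduction}

Many of the best guarantees in online convex optimisation come from a single rule, Follow-The-Regularised-Leader (FTRL):
\begin{align}
x_{\tau+1}\in\arg\min_{x\in D}\Big\{R_\tau(x)+\sum_{i=1}^\tau F_i(x)\Big\}.\label{eq:ftrl}
\end{align}
Here $D\subset\mathbb{R}^n$ is the action set, $R_\tau$ is a regulariser and $F_i$ is the loss $f_i$ of round $i$, or a model of it. Suitable choices give regret $O(\log t)$ for strongly convex losses and $O(n\log t)$ for exp-concave losses, such as those of regression and portfolio selection \cite{hak}. Other choices adapt to the geometry of $D$, to the observed gradients or to predictions \cite{mcmahan,rs}.

We ask what it costs to keep these guarantees when the action must also obey a convex constraint $h_i(x)\le0$ that is disclosed only after $x_i$ has been played. Regret and violation are
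\[
\R_t(y)=\sum_{i=1}^t\big(f_i(x_i)-f_i(y)\big),\qquad \V_t=\sum_{i=1}^t\max\{0,h_i(x_i)\},
\]
where $y$ ranges over the benchmark set $X_t=\{y\in D:h_i(y)\le0,\ i\le t\}$. We also track $\N_t(\delta)$, the number of rounds $i\le t$ with $h_i(x_i)\ge\delta$.

\emph{Choice of Benchmark.} Given constraint functions $g_i^{(1)},\dots,g_i^{(m)}$, the choice $h_i=\max_jg_i^{(j)}$ gives the usual problem, in which the benchmark meets every constraint and violations cannot cancel. The choice
\begin{align}
h_i(x)=\sum_{j=1}^m\max\Big\{0,\frac1i\sum_{k=1}^ig_k^{(j)}(x)\Big\}\label{eq:avg}
\end{align}
gives the larger benchmark $\hat X^{max}_t$ of Leith and Iosifidis \cite{li}, and $\V_t$ is then the violation bounded in their main theorem. They add an exact penalty to \eqref{eq:ftrl} and obtain $O(\sqrt t)$ regret and violation under a Slater condition and a penalty growth condition. Our upper bounds cover both choices and need neither condition.

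\emph{Results.} We scale $D$ to lie in the unit ball and the $h_i$ to be $1$-Lipschitz, and let the losses be $G$-Lipschitz.
\begin{enumerate}
\item There is one penalty that works for every choice of regularisers. It adds any chosen $\epsilon>0$ to the standard FTRL regret bound $U$, and it gives $\V_t=O\big(\sqrt n\log(2+(U+Gt)/\epsilon)\big)$ (Theorem \ref{th:main}).
\item For $\mu$-strongly convex losses the regret is at most $\frac{G^2}{2\mu}\sum_{i\le t}\frac1i$. This is the bound for the problem without constraints \cite{hak,abrt}, with the same constant and no additive term. For exp-concave losses the regret is $O(n\log t)$. In both cases $\V_t=O\big(\sqrt{\min\{n,t\}}\log(2+t/n)\big)$ (Theorem \ref{th:curved}).
\item The violation is optimal jointly in the dimension, the horizon and the regret budget $\rho$, even among randomised algorithms. For $n\ge16\log\log(2+t)$ the minimax violation of either class is
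\[
\Theta\Big(\sqrt{\min\{n,t\}}\,\log\Big(2+\frac t{n+\rho}\Big)\Big)
\]
(Theorem \ref{th:lower} and Corollary \ref{cor:frontier}).
\end{enumerate}

\section{Related Work}

Mannor et al.\ \cite{mty} showed that sublinear regret and violation are incompatible when the benchmark has to be feasible only on average over the whole horizon. Most later work therefore uses a benchmark that meets every constraint. For convex losses, Guo et al.\ \cite{guo} obtain $O(\sqrt t)$ regret with $O(t^{3/4})$ violation, and Sinha and Vaze \cite{sv} reduce the violation to $O(\sqrt t\log t)$. For strongly convex losses both papers obtain $O(\log t)$ regret with $O(\sqrt{t\log t})$ violation. In \cite{sv} the violation falls to $O(\log t)$ on sequences where the regret is non-negative.

A second line of work uses the fact that the sets $X_t$ are nested. Gradient descent with projection onto $X_t$ has $O(\sqrt t)$ regret and $O(t^{1/3})$ violation in the plane \cite{bmv1}; see \cite{bmv2} for lower bounds on that algorithm. Closest to our results, Sarkar and Sinha \cite{ss} use self-contracted curves to obtain logarithmic regret and violation for strongly convex losses, with a constant that grows rapidly with $n$. Sarkar and Chakrabartty \cite{sc} use a nested convex body chaser \cite{bklls} as a subroutine, which makes the dependence on $n$ polynomial. Thus a logarithmic rate in $t$ was already available for strongly convex losses. To our knowledge it was not available for exp-concave losses, and the optimal joint dependence on $n$, $t$ and $\rho$ was not known for either class. When the losses vanish our bound becomes $O(\sqrt n)$. That case belongs to nested chasing \cite{bklls,nested}, and we claim no novelty for it.

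We borrow two ideas. The first is the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh \cite{tke}, who show that a cut through the centre of the largest inscribed ellipsoid reduces the largest inscribed volume by a constant factor. Lemma \ref{lem:mid} adapts their argument to a cut at an arbitrary point. The second, from \cite{sv}, is to bound the sum of the regret and an exponential function of the violation, and then to use the fact that regret is at least $-O(t)$. In \cite{sv} the exponent is of order $\V_t/\sqrt t$, whereas here it is of order $\V_t/\sqrt n$. Our lower bound uses the classical hypercube instance \cite{fl} as a building block.

\section{Preliminaries}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes an absolute constant whose value may change between occurrences.

\subsection{Cuts}

\begin{condition}[Problem]\label{cond:prob}
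(i) $D$ is a compact convex subset of the unit ball of $\mathbb{R}^n$. (ii) The functions $f_i$ and $h_i$ are convex, and at each point of $D$ they have subgradients of norm at most $G$ and $1$ respectively. We write $\nabla_i$ and $a_i$ for such subgradients at $x_i$. (iii) $X_t\ne\emptyset$.
\end{condition}

The functions may be chosen after seeing $x_i$. Since $f_i$ is $G$-Lipschitz,
\begin{align}
\R_t(y)\ge-2Gt.\label{eq:neg}
\end{align}

A \emph{cut} is an affine function $c$ whose gradient $a_c$ has norm at most $1$. For a finite set of cuts $\C$, let $K(\C)=\{x\in D:c(x)\le0\ \forall c\in\C\}$. Put $v_i=\max\{0,h_i(x_i)\}$. When $v_i>0$, round $i$ supplies the cut
\[
c_i(y)=v_i+\langle a_i,y-x_i\rangle\le h_i(y).
\]
Every $y\in X_t$ has $c_i(y)\le0$, and every $y$ with $c_i(y)\le0$ has $\|y-x_i\|\ge v_i$. In particular $v_i\le2$.

\subsection{FTRL Results}

\begin{condition}[FTRL]\label{cond:ftrl}
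The regularisers $R_i$ ($i\ge0$) and models $F_i$ ($i\ge1$) are continuous and convex on $D$, and are chosen by the end of round $i$. The models satisfy $F_i\le f_i$ on $D$ and $F_i(x_i)=f_i(x_i)$.
\end{condition}

Write $Q_i=R_i+\sum_{k=1}^iF_k$ and $\Delta_i=x_{i+1}-x_i$. With $Q'(x;\Delta)$ denoting the directional derivative, define
\begin{align*}
B_i&=Q_{i-1}(x_{i+1})-Q_{i-1}(x_i)-Q_{i-1}'(x_i;\Delta_i),\\
S_i&=F_i(x_i)-F_i(x_{i+1})-B_i-\big(R_i(x_{i+1})-R_{i-1}(x_{i+1})\big),\\
U_t(y)&=R_t(y)-R_0(x_1)+\textstyle\sum_{i=1}^tS_i.
\end{align*}
The usual analysis of \eqref{eq:ftrl} first shows that $\R_t(y)\le U_t(y)$ and then estimates $U_t(y)$. The following standard estimates do not depend on how the points $x_i\in D$ were produced. They are proved in the Appendix.

\begin{lemma}[FTRL Bounds]\label{lem:ftrl}
Let $\ell_i(x)=\langle\nabla_i,x-x_i\rangle$ and $y\in D$.
\begin{enumerate}
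\item[(i)] If the $f_i$ are $\mu$-strongly convex, take $R_i=0$ and $F_i(x)=f_i(x_i)+\ell_i(x)+\frac\mu2\|x-x_i\|^2$. Then $S_i\le G\|\Delta_i\|-\frac{\mu i}2\|\Delta_i\|^2$, and so $U_t(y)\le\frac{G^2}{2\mu}\sum_{i=1}^t\frac1i$.
\item[(ii)] If the $f_i$ are differentiable and $\alpha$-exp-concave (i.e.\ $e^{-\alpha f_i}$ is concave), let $\beta=\frac12\min\{\frac1{8G},\alpha\}$. Take $R_i(x)=\frac n{2\beta}\|x\|^2$ and $F_i=f_i(x_i)+\ell_i+\frac\beta2\ell_i^2$. Then $U_t(y)\le\frac n{2\beta}\big(1+\log(1+t/n^2)\big)$.
\item[(iii)] Let $R:D\to[0,\Theta]$ be continuous and $1$-strongly convex for some norm, with dual norm $\|\cdot\|_*$. Let $\hat\nabla_i$ be a prediction of $\nabla_i$, with $\hat\nabla_{t+1}=0$, and let $\eta>0$. Take $R_i(x)=R(x)/\eta+\langle\hat\nabla_{i+1},x\rangle$ and $F_i=f_i(x_i)+\ell_i$. Then $U_t(y)\le\frac\Theta\eta+\frac\eta2\sum_{i=1}^t\|\nabla_i-\hat\nabla_i\|_*^2$.
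\end{enumerate}
Condition \ref{cond:ftrl} holds in each case.
\end{lemma}

\section{Penalised FTRL}

An exact penalty is flat on the feasible set. The leader therefore tends to sit on the boundary, where the next constraint can cut it off again. We use instead a penalty $-\omega\psi(x)$, where $\psi\in(0,1]$ is concave and measures how much room the cuts leave around $x$. When the current action is cut off, $\psi$ drops by enough that $\omega$ can be increased at no cost in regret. The weight $\omega$ then grows exponentially with the violation. By \eqref{eq:neg} it can grow only linearly with $t$, and this bounds the violation.

\subsection{Ellipsoid Penalties For A Fixed Set Of Cuts}

For a positive semidefinite matrix $\Sigma$ put
\[
r(\Sigma)=\det(n\Sigma)^{1/(2n)},\qquad q(x,\Sigma)=1-\tfrac12\|x\|^2-\tfrac14\tr\Sigma .
\]
Fix a set of cuts $\C$ and a margin $s>0$. Call $\Sigma$ \emph{admissible} at $x\in K(\C)$ if
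\begin{align}
q(x,\Sigma)\ge0\qquad\text{and}\qquad\sqrt{a_c^T\Sigma a_c}\le s-c(x)\quad\forall c\in\C.\label{eq:adm}
\end{align}
The second requirement says that the ellipsoid with centre $x$ and shape $\Sigma$ violates no cut by more than $s$. Define
\[
\phi_s(x)=\max\big\{\sqrt{r(\Sigma)\,q(x,\Sigma)}:\ \Sigma\text{ admissible at }x\big\}.
\]

We combine several margins so as to detect violations of different sizes. Fix an integer $J\ge2$, and let $s_j=2^{-j}/\sqrt n$ for $j=1,\dots,J$ and $\delta=s_J$. Take weights $w_j\ge2^{-j-1}$ that sum to $1$, and set
\[
\psi(x)=\prod_{j=1}^J\phi_{s_j}(x)^{w_j/2},\qquad H=\sum_{j=1}^Jjw_j .
\]
The lower bounds on the $w_j$ leave more than half of the total weight unassigned. The \emph{default weights} give an extra $1/J$ to $w_J$ and the rest to $w_1$, so that $H\le3$. The \emph{counting weights} give all of it to $w_J$, so that $w_J\ge\frac12$ and $H\le J$.

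\begin{lemma}[Basic Properties]\label{lem:basic}
The functions $\psi^2$ and $\psi$ are concave and upper semicontinuous on $K(\C)$, and $e^{-H}\le\psi\le1$. Adding cuts does not increase $\psi$.
\end{lemma}
\begin{proof}
Write $\Sigma=E^2$ with $E\succeq0$. The cut conditions in \eqref{eq:adm} become $\|Ea_c\|+c(x)\le s$, and $q(x,E^2)$ is concave in $(x,E)$. Hence the admissible pairs $(x,E)$ form a compact convex set. On this set $r(E^2)=\sqrt n\det(E)^{1/n}$ and $q$ are continuous, non-negative and concave, and so is $\sqrt{rq}$. Maximising over $E$ gives a concave, upper semicontinuous function $\phi_s$. Weighted geometric means and square roots preserve both properties. Adding cuts only shrinks the admissible set.

By the AM--GM inequality $r(\Sigma)^2\le\tr\Sigma$. Thus $(rq)^2\le\tr\Sigma\,(1-\frac14\tr\Sigma)\le1$ and $\psi\le1$. The matrix $s_j^2I$ is admissible for margin $s_j$ at every $x\in K(\C)$, with $r=2^{-j}$ and $q\ge\frac14$. Hence $\phi_{s_j}\ge2^{-j/2-1}$ and $\psi\ge2^{-H/4-1/2}\ge e^{-H}$, because $H\ge1$. \qed
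\end{proof}

\subsection{Ellipsoid Penalties For Time-Varying Constraints}

Take an ellipsoid centred at $x$, and another that survives a cut excluding $x$. Either their shapes differ or their centres are far apart. In both cases an ellipsoid of volume larger than the geometric mean of the two fits at the midpoint.

\begin{lemma}[Midpoint Gain]\label{lem:mid}
Let $\C\subset\C'$, and let $\phi,\phi'$ be the corresponding functions for the same margin $s\in\{s_1,\dots,s_J\}$. Let $x\in K(\C)$, $y\in K(\C')$ and $z=(x+y)/2$. Put $\chi=1$ if some $c\in\C'$ has $c(x)\ge s$, and $\chi=0$ otherwise. Then
\[
\phi(x)\,\phi'(y)\le\phi(z)^2\exp\Big(-\frac{\|y-x\|^2+\chi/n}{18}\Big).
\]
\end{lemma}
\begin{proof}
Let $\Sigma$ and $\Sigma'$ attain $\phi(x)$ and $\phi'(y)$. These values are positive, so both matrices are positive definite. We can therefore write $\Sigma=WW^T$ and $\Sigma'=W\Lambda^2W^T$, with $W$ invertible and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)\succ0$. Put $\Delta=y-x$ and
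\[
\Gamma=W\Lambda W^T,\qquad\Sigma_1=W\Big(\frac{I+\Lambda}2\Big)^2W^T,\qquad\Sigma_2=\Gamma+\tfrac14\Delta\Delta^T .
\]
Note that $r(\Gamma)=\sqrt{r(\Sigma)r(\Sigma')}$ and $\Sigma_1,\Sigma_2\succeq\Gamma$.

\emph{Both $\Sigma_1$ and $\Sigma_2$ are admissible at $z$ for $\C$.} For $c\in\C$ let $b=W^Ta_c$, $p=s-c(x)$ and $p'=s-c(y)$. Then $\|b\|\le p$, $\|\Lambda b\|\le p'$, $\langle a_c,\Delta\rangle=p-p'$ and $s-c(z)=(p+p')/2$. Hence
\begin{align*}
a_c^T\Sigma_1a_c&=\tfrac14\|b+\Lambda b\|^2\le\tfrac14(p+p')^2,\\
a_c^T\Sigma_2a_c&=\langle b,\Lambda b\rangle+\tfrac14(p-p')^2\le pp'+\tfrac14(p-p')^2=\tfrac14(p+p')^2 .
\end{align*}
Next, $\Lambda\preceq(\frac{I+\Lambda}2)^2\preceq\frac{I+\Lambda^2}2$ gives $\tr\Sigma_k\le\frac12(\tr\Sigma+\tr\Sigma')+\frac14\|\Delta\|^2$ for $k=1,2$. Also $\|z\|^2=\frac12(\|x\|^2+\|y\|^2)-\frac14\|\Delta\|^2$. Therefore
\[
q(z,\Sigma_k)\ge\tfrac12\big(q(x,\Sigma)+q(y,\Sigma')\big)+\tfrac1{16}\|\Delta\|^2\ge0,
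\]
which proves admissibility. Since $q\le1$, the same inequality gives
\begin{align}
\sqrt{q(x,\Sigma)q(y,\Sigma')}\le q(z,\Sigma_k)\big(1-\tfrac1{16}\|\Delta\|^2\big)\le q(z,\Sigma_k)\,e^{-\|\Delta\|^2/18}.\label{eq:q}
\end{align}

\emph{If $\chi=1$ then $\det\Sigma_k\ge\frac98\det\Gamma$ for some $k$.} Suppose first that some $\lambda_l\le\frac12$. We have $\det\Sigma_1/\det\Gamma=\prod_l\frac{(1+\lambda_l)^2}{4\lambda_l}$. Every factor is at least $1$, and one is at least $\frac98$.

Otherwise $\Lambda\preceq2\Lambda^2$, so $\Gamma\preceq2\Sigma'$. Take $c\in\C'$ with $c(x)\ge s$, and note that $a_c\ne0$ because $c(y)\le0$. Then
\[
\sqrt{a_c^T\Sigma'a_c}\le s-c(y)\le c(x)-c(y)=|\langle a_c,\Delta\rangle| .
\]
By Cauchy--Schwarz, $\Delta^T\Gamma^{-1}\Delta\ge\langle a_c,\Delta\rangle^2/(a_c^T\Gamma a_c)\ge\frac12$. Hence $\det\Sigma_2/\det\Gamma=1+\frac14\Delta^T\Gamma^{-1}\Delta\ge\frac98$.

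As $\log\frac98\ge\frac19$, for either value of $\chi$ there is a $k$ with $r(\Gamma)\le r(\Sigma_k)e^{-\chi/(18n)}$. Multiply this by \eqref{eq:q} and use $r(\Sigma_k)q(z,\Sigma_k)\le\phi(z)^2$. \qed
\end{proof}

Call round $i$ \emph{recorded} if $v_i\ge\delta$. Let $\C_i$ consist of the cuts $c_k$ of the recorded rounds $k\le i$. Let $K_i=K(\C_i)$, and let $\psi_i$ be the function $\psi$ for $\C_i$. Thus $K_0=D$ and $X_i\subset K_i\subset K_{i-1}$. Define the \emph{progress} of a recorded round by
\[
\gamma_i=v_i^2+\frac1n\sum_{j:\,s_j\le v_i}w_j\ \le5,
\]
and put $\gamma_i=0$ in the other rounds. In every recorded round,
\begin{align}
v_i\le4\sqrt n\,\gamma_i,\qquad v_i^2\le\gamma_i,\qquad 1\le n\gamma_i/w_J.\label{eq:prog}
\end{align}
The last two inequalities are immediate. For the first, let $j$ be the least index with $s_j\le v_i$. If $j=1$ then $v_i\le2\sqrt n\,v_i^2$. If $j>1$ then $v_i<s_{j-1}\le4w_j/\sqrt n$.

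The next lemma shows that $\psi_i$, even after multiplication by $e^{\gamma_i/128}$, lies below every tangent plane of $\psi_{i-1}$ at $x_i$.

\begin{lemma}[Time-Varying Penalty]\label{lem:tan}
If $x_i\in K_{i-1}$, $y\in K_i$ and $z=(x_i+y)/2$, then
\[
\psi_{i-1}(x_i)+e^{\gamma_i/128}\,\psi_i(y)\le2\psi_{i-1}(z).
\]
\end{lemma}
\begin{proof}
In an unrecorded round this is concavity. In a recorded round let $p=\psi_{i-1}(x_i)/\psi_{i-1}(z)$, $p'=\psi_i(y)/\psi_{i-1}(z)$ and $\theta=1-e^{-\gamma_i/36}$. Since $\psi_{i-1}^2$ is concave and $\psi_i\le\psi_{i-1}$, we have $p^2+p'^2\le2$.

Apply Lemma \ref{lem:mid} to each margin, using $c_i(x_i)=v_i$ and $\|y-x_i\|\ge v_i$. Raising the results to the powers $w_j/2$ and multiplying gives $pp'\le1-\theta$. Thus $p+p'\le\sqrt{4-2\theta}\le2-\theta/2$. Since $p'\le\sqrt2\le\frac32$, it follows that
\[
p+(1+\theta/3)\,p'\le2 .
\]
Finally, $\gamma_i\le5$ gives $\theta\ge\frac{\gamma_i}{36+\gamma_i}\ge\frac{\gamma_i}{41}$, and so $\log(1+\frac\theta3)\ge\frac{\gamma_i}{123+\gamma_i}\ge\frac{\gamma_i}{128}$. \qed
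\end{proof}

\subsection{Main Result: FTRL Regret With Logarithmic Violation}

The algorithm uses \emph{deposits} $\epsilon_i\ge0$, each chosen by the end of round $i$. Its weights are $\omega_0=\epsilon_0$ and $\omega_i=e^{\gamma_i/128}\omega_{i-1}+\epsilon_i$. For $\tau\ge0$ it plays
\begin{align}
x_{\tau+1}\in\arg\min_{x\in K_\tau}\Big\{R_\tau(x)+\sum_{i=1}^\tau F_i(x)-\omega_\tau\psi_\tau(x)\Big\}.\label{eq:alg}
\end{align}
By Lemma \ref{lem:basic} this problem is convex and the minimum is attained.

\begin{theorem}[Penalised FTRL]\label{th:main}
Under Conditions \ref{cond:prob} and \ref{cond:ftrl}, update \eqref{eq:alg} satisfies
\begin{align}
\R_t(y)+e^{-H}\omega_t\le U_t(y)+\sum_{i=0}^t\epsilon_i\qquad\forall y\in X_t.\label{eq:master}
\end{align}
In particular, suppose that the only deposit is $\epsilon_0=\epsilon>0$. For $y\in X_t$ let
\[
L=H+\log\Big(1+\frac{U_t(y)-\R_t(y)}\epsilon\Big)\le H+\log\Big(1+\frac{U_t(y)+2Gt}\epsilon\Big).
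\]
Then $\R_t(y)\le U_t(y)+\epsilon$, and
\[
\V_t\le\min\big\{512\sqrt n\,L,\ \sqrt{128\,tL}\big\}+\delta t,\qquad\N_t(\delta)\le128\,nL/w_J .
\]
\end{theorem}
\begin{proof}
\textit{Regret}: Fix $i\ge1$ and let $z=(x_i+x_{i+1})/2$. Both $x_i$ and $x_{i+1}$ lie in $K_{i-1}$. For $0<\sigma\le\frac12$, the optimality of $x_i$ and the concavity of $\psi_{i-1}$ give
\begin{align*}
Q_{i-1}(x_i+\sigma\Delta_i)-Q_{i-1}(x_i)&\ge\omega_{i-1}\big(\psi_{i-1}(x_i+\sigma\Delta_i)-\psi_{i-1}(x_i)\big)\\
&\ge2\sigma\omega_{i-1}\big(\psi_{i-1}(z)-\psi_{i-1}(x_i)\big).
\end{align*}
Divide by $\sigma$, let $\sigma\to0$, and apply Lemma \ref{lem:tan} with $y=x_{i+1}$. This yields
\[
Q_{i-1}'(x_i;\Delta_i)\ge(\omega_i-\epsilon_i)\psi_i(x_{i+1})-\omega_{i-1}\psi_{i-1}(x_i).
\]
In particular $B_i$ is finite. Let $\Phi_i=Q_i(x_{i+1})-\omega_i\psi_i(x_{i+1})$ be the optimal value of \eqref{eq:alg} at $\tau=i$. The definitions of $B_i$ and $S_i$ give
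\[
Q_i(x_{i+1})=Q_{i-1}(x_i)+Q_{i-1}'(x_i;\Delta_i)+F_i(x_i)-S_i .
\]
Combining the last two displays and using $\psi_i\le1$,
\[
\Phi_i\ge\Phi_{i-1}+f_i(x_i)-S_i-\epsilon_i .
\]
Sum over $i\le t$. At one end $\Phi_0\ge R_0(x_1)-\epsilon_0$. At the other end $y\in K_t$, so $\Phi_t\le R_t(y)+\sum_if_i(y)-e^{-H}\omega_t$. This proves \eqref{eq:master}, and hence the regret bound.

\textit{Constraint Violation}: By the recursion for the weights, whenever $\omega_\tau>0$,
\begin{align}
\sum_{i=\tau+1}^t\gamma_i\le128\log(\omega_t/\omega_\tau).\label{eq:sum}
\end{align}
Taking $\tau=0$ and using \eqref{eq:master} gives $\sum_{i\le t}\gamma_i\le128L$. The unrecorded rounds contribute at most $\delta t$ to $\V_t$. The three bounds now follow from the three inequalities in \eqref{eq:prog}, the second by way of Cauchy--Schwarz. \qed
\end{proof}

From now on we take $J=\max\{2,\lceil\log_2t\rceil\}$, so that $\delta t\le1$, and we use the default weights unless stated otherwise. For strongly convex losses even the additive $\epsilon$ can be avoided, because a deep cut makes $S_i$ small and the saving can be deposited.

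\begin{theorem}[Logarithmic Regret]\label{th:curved}
Assume Condition \ref{cond:prob} and let $y\in X_t$.
\begin{enumerate}
\item[(i)] Let the losses be $\mu$-strongly convex and put $\kappa=G/\mu$. Use Lemma \ref{lem:ftrl}(i) with $\epsilon_0=0$. Deposit $\epsilon_i=\frac{\mu i}2\max\{0,v_i-\kappa/i\}^2$ in recorded rounds, and nothing otherwise. Then
\[
\R_t(y)\le\frac{G^2}{2\mu}\sum_{i=1}^t\frac1i,\qquad\V_t\le C(1+\kappa)\sqrt{\min\{n,t\}}\,\log\Big(2+\frac tn\Big).
\]
\item[(ii)] Let the losses be differentiable and $\alpha$-exp-concave. Use Lemma \ref{lem:ftrl}(ii) with the single deposit $\epsilon_0=n/(2\beta)$. Then
\[
\R_t(y)\le\frac n{2\beta}\Big(2+\log\Big(1+\frac t{n^2}\Big)\Big),\qquad\V_t\le C\sqrt{\min\{n,t\}}\,\log\Big(2+\frac tn\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In case (ii) we have $\epsilon_0\ge8Gn$, so
\[
L\le3+\log\big(2+\log(1+t/n^2)+t/(4n)\big)\le C\log(2+t/n),
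\]
and Theorem \ref{th:main} gives the result.

For case (i), let $\bar v_i=v_i$ in recorded rounds and $\bar v_i=0$ otherwise. Put $u_i=\max\{0,\bar v_i-\kappa/i\}$. Then $\epsilon_i=\mu iu_i^2/2$, $\|\Delta_i\|\ge\bar v_i$ and $\V_t\le1+\sum_i\bar v_i$.

\textit{Regret}: Completing the square in Lemma \ref{lem:ftrl}(i),
\[
S_i\le\frac{G^2}{2\mu i}-\frac{\mu i}2\Big(\|\Delta_i\|-\frac\kappa i\Big)^2\le\frac{G^2}{2\mu i}-\epsilon_i .
\]
The regret bound now follows from \eqref{eq:master}.

\textit{Constraint Violation}: We also have $S_i+\epsilon_i\le2G$. Indeed, if $u_i=0$ then $S_i\le G\|\Delta_i\|\le2G$. If $u_i>0$ then $\kappa/i<2$, so $G^2/(2\mu i)\le G$. Applying \eqref{eq:master} and \eqref{eq:neg} at any time $k\le t$ therefore gives
\begin{align}
\frac\mu2\sum_{i=1}^kiu_i^2\le\omega_k\le4e^3Gk.\label{eq:omega}
\end{align}
Since $\sum_{k/2<i\le k}1/i\le1$, Cauchy--Schwarz yields $\sum_{k/2<i\le k}u_i\le C\sqrt{\kappa k}$. Summing this over $k,\lfloor k/2\rfloor,\dots$ and using $\bar v_i\le u_i+\min\{2,\kappa/i\}\le u_i+\sqrt{2\kappa/i}$, we obtain
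\[
\sum_{i=1}^k\bar v_i\le C\sqrt{\kappa k}.
\]
This settles the case $t\le n$, and bounds the first $n$ rounds when $t>n$.

Suppose $t>n$. Let $\tau$ be the first round with $\omega_\tau\ge Gn$, or $\tau=t+1$ if there is none. Then $\sum_{i<\tau}iu_i^2\le2\kappa n$. Using Cauchy--Schwarz and $\sum_{n<i\le t}1/i\le\log(t/n)$,
\[
\sum_{n<i<\tau}\bar v_i\le\sqrt{2\kappa n\log(t/n)}+\kappa\log(t/n).
\]
If $\tau\le t$, round $\tau$ contributes at most $2$. By \eqref{eq:prog}, \eqref{eq:sum} and \eqref{eq:omega}, the later rounds contribute at most $512\sqrt n\log(4e^3t/n)$. Adding the contributions completes the proof. \qed
\end{proof}

The factor $1+\kappa$ can be removed at an additive cost $G$ in regret. With the single deposit $\epsilon=G$ we have $U_t(y)\le2Gt$, so Theorem \ref{th:main} gives $\V_t\le C\sqrt n\log(2+t)$. With the counting weights this bound still holds, and in addition $\N_t(1/t)\le Cn\log(2+t)$. The counting weights give the same two bounds in case (ii).

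\subsection{Necessity Of The Violation}

Let $D$ be the unit ball. Call a sequence \emph{quadratic} if it satisfies Condition \ref{cond:prob}, its constraints are affine, and its losses have the form $\frac12\|x-p\|^2$ with $p\in D$. Such losses have $G=2$. They are $1$-strongly convex and $\frac14$-exp-concave.

\begin{theorem}[Lower Bound]\label{th:lower}
Fix $n,t\ge1$ and $\rho\ge0$. Suppose that a randomised algorithm has $\mathbb{E}\R_t(y)\le\rho$ for every fixed quadratic sequence and every $y\in X_t$. Let
\[
L_*=\min\Big\{\log\Big(2+\frac t{n+\rho}\Big),\ e^{n/16}\Big\}.
\]
Then there is a distribution over quadratic sequences, independent of the algorithm, under which
\[
\mathbb{E}\V_t\ge\sqrt{\min\{n,t\}}\,L_*/C,\qquad\mathbb{E}\N_t\Big(\frac1{128\sqrt n}\Big)\ge\min\{n,t\}\,L_*/C .
\]
\end{theorem}

The construction splits the coordinates into two halves. The losses draw the first half to a succession of well separated points. At each of these points, slightly tilted constraints make the learner guess a fresh vertex of the same cube in the second half.

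\begin{proof}
\textit{A Single Cube}: Let $k=\min\{n,t\}$ and draw $\xi\in\{\pm1\}^k$ uniformly. Use the losses $\frac12\|x\|^2$. Let $h_i(x)=k^{-1/2}-\xi_ix^{(i)}$ for $i\le k$, where $x^{(i)}$ is the $i$th coordinate, and let $h_i=0$ afterwards. The point $(\xi/\sqrt k,0)$ is feasible. Each of the first $k$ rounds has violation at least $k^{-1/2}$ with probability at least $\frac12$. This proves the theorem whenever $L_*$ is below an absolute constant, and in particular for $n=1$.

\textit{Phases}: For $n\ge2$ let $d=\lfloor n/2\rfloor$ and $t_k=2049^k(\lceil\rho\rceil+d)$. Then
\begin{align}
\rho+t_1+\dots+t_{k-1}\le t_k/2048.\label{eq:len}
\end{align}
Let $M$ be the largest positive integer with $M\le e^{n/16}$ and $2t_M\le t$, or $M=0$ if there is none. Then $L_*\le C(M+1)$, so we may assume $M\ge1$. In that case $t\ge n$.

Choose unit vectors $u_1,\dots,u_M\in\mathbb{R}^{n-d}$ with pairwise inner products at most $\frac12$. They exist because the caps $\{u:\langle u,u_k\rangle\ge\frac12\}$ of a maximal such family cover the sphere, and each cap has normalised measure at most $e^{-(n-d)/8}\le e^{-n/16}$ \cite[Lemma 2.2]{ball}.

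Write $x=(\lambda,z)\in\mathbb{R}^{n-d}\times\mathbb{R}^d$. Draw independent uniform $\xi_1,\dots,\xi_M\in\{\pm1\}^d$, and set
\begin{gather*}
p_k=\Big(\frac{u_k}2,0\Big),\qquad y_k=\Big(\frac{u_k}2,\frac{\xi_k}{32\sqrt d}\Big),\\
h_{k,l}(\lambda,z)=\frac12\Big(\frac{8\langle u_k,\lambda\rangle-3}{32\sqrt d}-\xi_{k,l}\,z_l\Big),\qquad l=1,\dots,d.
\end{gather*}
Each $h_{k,l}$ is $1$-Lipschitz. The quantity $8\langle u_k,\lambda\rangle-3$ equals $1$ at $y_k$, and is at most $-1$ at $y_{k'}$ for $k'\ne k$. Hence all of $y_1,\dots,y_M$ satisfy all of these constraints.

Phase $k=1,\dots,M$ lasts $t_k$ rounds and has loss $\frac12\|x-p_k\|^2$. Each of its rounds is \emph{marked} independently with probability $d/(2t_k)$. For $l\le d$, the $l$th marked round has constraint $h_{k,l}$. All other rounds have constraint $0$. Any rounds after phase $M$ have loss $\frac12\|x\|^2$.

\textit{The Learner Must Follow}: Call a round of phase $k$ \emph{near} if $\|x_i-p_k\|\le\frac1{16}$, and let $Z_k$ count the other rounds of the phase. Consider the sequence that agrees with ours to the end of phase $k$, and then has loss $\frac12\|x-y_k\|^2$ and constraint $0$. The learner acts identically on the two sequences until that time.

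On the modified sequence, $y_k$ loses at most $1$ per round before phase $k$, exactly $\frac1{2048}$ per round during it, and nothing afterwards. The learner loses at least $Z_k/512$. The regret guarantee and \eqref{eq:len} give
\[
\frac{\mathbb{E}Z_k}{512}\le\rho+\sum_{l=1}^{k-1}t_l+\frac{t_k}{2048}\le\frac{t_k}{1024}.
\]
Thus at least half of the rounds of phase $k$ are near, in expectation.

\textit{Constraint Violation}: The mark of a round is independent of the action in that round. The expected number of near marked rounds in phase $k$ is therefore at least $d/4$. The total number $Y$ of marks in the phase satisfies
\[
\mathbb{E}\max\{0,Y-d\}\le\frac{\mathbb{E}Y^2}{4d}\le\frac{d/2+d^2/4}{4d}\le\frac{3d}{16}.
\]
So, in expectation, at least $d/16$ near rounds carry one of the constraints $h_{k,l}$.

In such a round $8\langle u_k,\lambda\rangle-3\ge\frac12$, and the sign $\xi_{k,l}$ has not been used before. With conditional probability at least $\frac12$ we have $\xi_{k,l}z_l\le0$, and then the violation is at least $1/(128\sqrt d)$. Over all phases the expected number of such violations is at least $Md/32$. This proves both bounds. \qed
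\end{proof}

For a class of losses on the unit ball, consider all randomised algorithms whose expected regret is at most $\rho$ on every fixed sequence satisfying Condition \ref{cond:prob}. Let $\V^*(n,t,\rho)$ be the infimum of their worst-case expected violation.

\begin{corollary}[Optimal Trade-Off]\label{cor:frontier}
Let $G=2$ and $n\ge16\log\log(2+t)$. Consider either the $1$-strongly convex losses with $\rho\ge2(1+\log t)$, or the differentiable $\frac14$-exp-concave losses with $\rho\ge32n\big(1+\log(1+t/n^2)\big)$. Then, with absolute implied constants,
\[
\V^*(n,t,\rho)=\Theta\Big(\sqrt{\min\{n,t\}}\,\log\Big(2+\frac t{n+\rho}\Big)\Big),
\]
and update \eqref{eq:alg} attains this rate.
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{th:lower}. For the upper bound, consider first the exp-concave case, or the strongly convex case with $\rho\ge4n+4(1+\log t)$. Then $\rho\ge n$, and $U_t(y)\le\rho/2$ by Lemma \ref{lem:ftrl}. Theorem \ref{th:main} with $\epsilon=\rho/2$ gives regret at most $\rho$ and $L\le3+\log(2+8t/\rho)$, as required.

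In the remaining case use Theorem \ref{th:curved}(i). Here $(n+\rho)/n\le9+4\log(2+t/n)$, and so $\log(2+t/n)\le C\log\big(2+t/(n+\rho)\big)$. \qed
\end{proof}

\subsection{Further Consequences}

\subsubsection{Time-Averaged Constraints}
If the $g_i^{(j)}$ are convex and $L_g$-Lipschitz, divide \eqref{eq:avg} by $mL_g$. Theorems \ref{th:main} and \ref{th:curved} then hold with $X_t=\hat X^{max}_t$, provided only that this set is non-empty. As in the main theorem of \cite{li}, the violation being bounded is that of the averaged constraints. It is not the realised sum $\sum_ig_i^{(j)}(x_i)$.

\subsubsection{Exact Feasibility In Almost Every Round}
Suppose some $z\in D$ has $h_i(z)\le-\zeta$ for all $i$, where $\zeta\in(0,1]$ is known. Increase $J$ just enough that $\delta\le\zeta/t$, and run the algorithm on $h_i+\delta$ with the counting weights. For each $y\in X_t$ the point $y+(\delta/\zeta)(z-y)$ meets the tightened constraints, so the regret bound increases by at most $2G$. Every round with $h_i(x_i)>0$ is recorded. Hence, for strongly convex losses with $\epsilon=G$ or exp-concave losses with $\epsilon=n/(2\beta)$, the regret is logarithmic and all but $O(n\log(2+t/\zeta))$ actions are exactly feasible.

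\subsubsection{Predictions}
Lemma \ref{lem:ftrl}(iii) and Theorem \ref{th:main} give the regret bound of optimistic FTRL \cite{rs}, in any norm, up to an additive $\epsilon$. Accurate predictions of the loss gradients therefore give bounded regret and $O(\sqrt n\log t)$ violation. No prediction of the constraints is needed.

\subsubsection{Computation}
The algorithm uses only the value and one subgradient of $h_i$ at $x_i$. By the proof of Lemma \ref{lem:basic}, update \eqref{eq:alg} is a single convex program in $x$ and $J$ symmetric matrices, with $J$ second-order cone constraints for each recorded round. With a positive initial deposit there are at most $128nJL$ recorded rounds. The models in Lemma \ref{lem:ftrl}(i) and (ii) sum to a single quadratic, so for the positive deposits used above the program has size polynomial in $n$ and $\log t$, apart from the description of $D$. In Theorem \ref{th:curved}(i) its size is polynomial in $n$ and $t$. As is usual for FTRL, our analysis assumes exact minimisers.

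\section{Summary and Conclusions}

A penalty built from inscribed ellipsoids lets FTRL keep its regret bound under adversarial time-varying constraints, at the price of $O(\sqrt n\log t)$ violation. For strongly convex and exp-concave losses it attains the optimal violation for every regret budget from the classical logarithmic rate upwards. The upper bounds hold in every dimension. The lower bound matches them only when $n$ is at least of order $\log\log t$, and we do not determine the minimax violation in smaller dimensions. It would also be useful to know whether the same guarantees can be achieved with low-rank updates, in place of a convex program in each round.

\section*{Appendix A: Proofs}

\subsection*{Proof of Lemma \ref{lem:ftrl}}
\begin{proof}
(i) Strong convexity gives $F_i\le f_i$. The function $Q_{i-1}$ is quadratic with Hessian $\mu(i-1)I$, so $B_i=\frac{\mu(i-1)}2\|\Delta_i\|^2$. Hence
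\[
S_i=-\langle\nabla_i,\Delta_i\rangle-\frac{\mu i}2\|\Delta_i\|^2\le G\|\Delta_i\|-\frac{\mu i}2\|\Delta_i\|^2\le\frac{G^2}{2\mu i}.
\]

(ii) We use \cite[Lemma 3]{hak}. It states that if $f$ is $\alpha$-exp-concave with gradients bounded by $G$ on a convex set of diameter at most $d_0$, and $\beta\le\frac12\min\{1/(4Gd_0),\alpha\}$, then
\[
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\beta2\langle\nabla f(x),y-x\rangle^2 .
\]
With $d_0=2$ this gives $F_i\le f_i$. The Hessian of $Q_i$ is $A_i=\frac n\beta I+\beta\sum_{k\le i}\nabla_k\nabla_k^T$, and
\begin{align*}
S_i&=-\langle\nabla_i,\Delta_i\rangle-\tfrac12\Delta_i^TA_i\Delta_i\le\tfrac12\nabla_i^TA_i^{-1}\nabla_i\\
&=\frac1{2\beta}\Big(1-\frac{\det A_{i-1}}{\det A_i}\Big)\le\frac1{2\beta}\log\frac{\det A_i}{\det A_{i-1}} .
\end{align*}
By the AM--GM inequality, $\det A_t/\det A_0\le(1+\beta^2G^2t/n^2)^n$. The claim follows because $\beta G\le1$ and $R_t(y)-R_0(x_1)\le n/(2\beta)$.

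(iii) Convexity gives $F_i\le f_i$. Write $|\cdot|$ for the given norm, so that $B_i\ge|\Delta_i|^2/(2\eta)$. Collecting the terms that contain predictions, and using $\hat\nabla_{t+1}=0$,
\[
U_t(y)=\frac{R(y)-R(x_1)}\eta+\sum_{i=1}^t\big(\langle\hat\nabla_i-\nabla_i,\Delta_i\rangle-B_i\big).
\]
The first term is at most $\Theta/\eta$, and the $i$th summand is at most $\frac\eta2\|\nabla_i-\hat\nabla_i\|_*^2$. \qed
\end{proof}

\end{document}
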